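\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent Proof:}{\hfill$\square$\par\medskip}
\newcommand{\PP}{\textit{Property P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}

\title{On the Landscape of Networks with a Sparse Final Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-hidden-layer network with a dense final layer has no spurious valleys on $n$ samples once its width reaches $n$. We ask which quantity takes the place of the width when the final layer is pruned. The answer is the length $\mu$ of a shortest linear index code in which the pruned connections are the side information. First, for a network with $m$ outputs and a mild condition on the inputs, we rule out spurious valleys when $n<\mu$ for analytic activations, and when $n\le\mu-m^2$ for all continuous activations. Second, we show that every mask admits spurious valleys when $n\ge\mu+4m+6$, for ReLU and for every non-polynomial analytic activation. It follows that $n$ connections per output neuron are not enough from three outputs on: for fixed $m$, the exact requirement is $(1+o(1))\lfloor (m+1)^2/4\rfloor\, n/m$. We also determine the critical width of a randomly pruned final layer.
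\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A basic fact about wide networks is that $n$ hidden neurons remove all spurious valleys of the loss on $n$ samples \cite{venturi}. Lin, Sun and Zhang \cite{lin} studied how much of this survives pruning. For a class of analytic activations, they proved that it survives pruning of the first layer. They also built a spurious valley in a network with a sparse final layer, using output neurons with fewer than $n$ connections. When every output keeps at least $n$ connections, they excluded spurious valleys with non-empty interior.

These results suggest judging a final layer by the number of connections of each output. But the outputs share their hidden neurons. An output may have many neurons to spare and yet be unable to change any of them, because each is indispensable to some other output. This leads to our question: \textit{what is the effective width of a pruned final layer?} That is, given the mask, up to how many samples is the landscape guaranteed to be free of spurious valleys?

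\paragraph{Main contribution}
We answer the question for every mask, up to an additive term that depends only on the number $m$ of outputs. The answer is a parameter $\mu$ that we call the \textit{coding width} (Definition \ref{def:code}). It equals the width $p$ for a dense final layer, and it can be much smaller than the number of connections of any output. Table \ref{table:res} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Final layer & No spurious valleys & Spurious valleys can occur\\
\hline
Any mask, analytic $\sigma$ & $n<\mu$ (Thm.~\ref{thm:analytic}) & $n\ge\mu+4\min\{m,\mu\}+6$ (Thm.~\ref{thm:valley})\\
\hline
Any mask, ReLU & $n\le\mu-m^2$ (Thm.~\ref{thm:continuous}) & $n\ge\mu+3m+3$ (Thm.~\ref{thm:valley})\\
\hline
Fan-in at least $\Delta$ (Thm.~\ref{thm:fanin}) & $\Delta\ge\gamma_m(n+m^2)$ & $\Delta\le\gamma_m(n-5m-5)$\\
\hline
Random mask (Thm.~\ref{thm:random}) & $p\ge(1+\epsilon)n/\kappa_m$ & $p\le(1-\epsilon)n/\kappa_m$\\
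\hline
\end{tabular}
\caption{Results under Assumption \ref{ass:span}, for ReLU and non-polynomial analytic activations. The constants $\gamma_m$ and $\kappa_m$ are given in Eqs.~\eqref{eq:gamma} and \eqref{eq:kappa}. The last row is asymptotic.}
\label{table:res}
\end{table}

\begin{itemize}
\item Below the coding width, every initialization is joined to zero loss by a non-increasing path, whatever the mask of the first layer (Theorems \ref{thm:analytic} and \ref{thm:continuous}).
\item Slightly above the coding width, spurious valleys exist for a suitable first layer and suitable data (Theorem \ref{thm:valley}). For ReLU they have non-empty interior.
\item For fixed $m$, the number of connections per output that guarantees the absence of spurious valleys is asymptotic to $n$ if $m\le2$, to $4n/3$ if $m=3$, and to roughly $n(m+2)/4$ in general (Theorem \ref{thm:fanin}). In particular, the degenerate valleys that \cite[Theorem 5]{lin} leaves open do exist, already with one hidden layer.
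\item Under random pruning, a hidden neuron that has lost $c<m$ of its outgoing connections is asymptotically worth exactly $1/(1+c)$ of a neuron (Theorem \ref{thm:random}).
\end{itemize}

The sharp negative results use constructed inputs. For ReLU we also give a weaker one that holds with a dense first layer and any inputs in general position (Theorem \ref{thm:dense}).

\subsection{Related Work}

\paragraph{Landscape of neural networks}
Sublevel sets of wide networks were studied in \cite{freeman,venturi,nguyen19,li,wang}, with dense final layers. From Venturi, Bandeira and Bruna \cite{venturi} we take the basic move of our positive proofs, which is to set the outgoing weights of a redundant neuron to zero and then change its incoming weights. With a dense final layer of width at least $n$, such a neuron exists whenever the features do not span $\R^n$. Our work is to decide when one can be found, or produced, under a mask. In our negative proofs, the choice of a residual orthogonal to low-order derivatives of the features follows Ding, Li and Sun \cite{ding}, who used it to construct local minima.

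\paragraph{Sparse networks}
Evci et al.\ \cite{evci} observed empirically that sparse networks are hard to optimize. Nguyen, Mukkamala and Hein \cite{nguyen18} allow sparse hidden layers, but require $n$ neurons connected to all outputs. Le, Riccietti and Gribonval \cite{le} give sufficient conditions for the absence, and for the presence, of spurious valleys in matrix factorization with fixed supports, which is the linear case. The closest work is \cite{lin}, described above. We know of no earlier criterion that is sharp for general final-layer masks of non-linear networks.

\paragraph{Index coding}
Index coding was introduced by Birk and Kol \cite{birk}. Bar-Yossef et al.\ \cite{baryossef} identified the optimal linear length with the minrank and proved the acyclic lower bound. Averaging that bound over orderings of the receivers gives the converse for coded caching with uncoded placement \cite{wan,yu}, which is matched by the schemes of Maddah-Ali and Niesen \cite{man14,man15}. Our Lemma \ref{lem:harmonic} is a version of this converse, and the $A$-groups of Section \ref{sec:masks} are the multicast groups of those schemes. What we add is the link between index codes and the landscape, in both directions.

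\subsection{Organization}
Section \ref{sec:prelim} defines the setting and the coding width. Section \ref{sec:below} treats sample sizes below the coding width, and Section \ref{sec:above} those above it. Section \ref{sec:masks} evaluates the coding width of worst-case and random masks. Section \ref{sec:conclusion} concludes, and the appendices hold the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Vectors are bold, $[n]=\{1,\dots,n\}$, $\bm e_i$ is a standard basis vector, and $\bm 1$ is the all-ones vector. The restriction of $\bm v$ to a set $A$ of coordinates is $\bm v|_A$. The indicator of a statement is $\mathbb{I}[\cdot]$. Hidden neurons are indexed by $i,j\in[p]$ and outputs by $k\in[m]$.

\paragraph{Problem setup}
The columns of $X\in\R^{d_x\times n}$ are the inputs, and $\bm y_k\in\R^n$ lists the targets of output $k$. A bias is represented by a row $\bm 1^\top$ of $X$. Hidden neuron $i$ reads a submatrix $Z_i$ made of some rows of $X$, and its \textit{feature} is
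\[
\bm f_i=\bm f_i(\bm w_i)=\sigma(Z_i^\top\bm w_i)\in\R^n,
\]
where the continuous activation $\sigma\colon\R\to\R$ acts entrywise. The \textit{mask} of the final layer is a list of non-empty sets $N_1,\dots,N_m\subseteq[p]$. Output $k$ is connected to the neurons of $N_k$, and $|N_k|$ is its \textit{fan-in}. We put $N(T)=\bigcup_{k\in T}N_k$. The loss is
\begin{equation}\label{eq:loss}
L(U,W)=\frac12\sum_{k=1}^m\Big\|\sum_{i\in N_k}u_{ki}\bm f_i(\bm w_i)-\bm y_k\Big\|^2,
\end{equation}
where $U=(u_{ki})_{k\in[m],\,i\in N_k}$ and $W=(\bm w_1,\dots,\bm w_p)$. This is the sparse-sparse network of \cite{lin}. We use the same notion of valley as that paper.

\begin{defn}[\textbf{Spurious valley and Property P}]
A spurious valley is a connected component $\mathcal T$ of some set $\{L\le\alpha\}$ with $\inf_{\mathcal T}L>\inf L$. The loss has {\PP} if from every point there starts a continuous path along which $L$ is non-increasing and tends to $\inf L$.
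\end{defn}

A non-increasing path cannot leave a valley, so {\PP} excludes spurious valleys. The next assumption says that no hidden neuron is confined to a proper subspace.

\begin{assume}\label{ass:span}
For every $i\in[p]$, the vectors $\bm f_i(\bm w)$ span $\R^n$ as $\bm w$ varies.
\end{assume}

\begin{lemma}\label{lem:span}
The features of neuron $i$ span $\R^n$ in each of the following cases:
1) $\sigma$ is real analytic and not a polynomial, and the row space of $Z_i$ contains a vector whose entries have distinct non-zero absolute values;
2) $\sigma$ is ReLU, and the row space of $Z_i$ contains $\bm 1$ and a vector with distinct entries.
\end{lemma}

This standard fact is proved in Appendix \ref{app:prelim}. We now define our main parameter.

\begin{defn}[\textbf{Coding width}]\label{def:code}
Given vectors $(\bm g_i)$, a neuron $i$ is essential for output $k$ if $i\in N_k$ and $\bm g_i\notin\spn\{\bm g_j: j\in N_k\setminus\{i\}\}$. A code of length $r$ is a non-empty set $T\subseteq[m]$ together with vectors $\bm g_i\in\R^r$, $i\in N(T)$, such that every $i\in N(T)$ is essential for some output in $T$. The coding width $\mu$ of the mask is the least length of a code.
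\end{defn}

For a given code, we fix for each $i\in N(T)$ an output $k(i)\in T$ for which $i$ is essential, and call it the \textit{owner} of $i$.

To explain the name, let a sender hold numbers $u_i$, $i\in N(T)$, and broadcast $\sum_i u_i\bm g_i$. Let receiver $k\in T$ know the $u_i$ with $i\notin N_k$. It can decode a further number $u_i$ exactly when $i$ is essential for $k$. So a code is a real linear index code in which each message reaches some receiver that did not know it. In the network, the broadcast is the vector of predictions of an output, and the side information is the fact that pruned weights are zero.

Taking $|T|=1$ shows $1\le\mu\le\min_k|N_k|$. For a dense final layer the vectors of a code are linearly independent, so $\mu=p$. There is also an explicit lower bound.

\begin{defn}[\textbf{Harmonic width}]
Let $c_i(T)=|\{k\in T: i\notin N_k\}|$. The harmonic width of the mask is
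\[
H=\min_{\emptyset\ne T\subseteq[m]}H(T),\qquad\text{where}\quad H(T)=\sum_{i\in N(T)}\frac1{1+c_i(T)}.
\]
\end{defn}

\begin{lemma}[Adapted from \cite{baryossef,wan,yu}]\label{lem:harmonic}
Every code satisfies $H(T)\le\frac1{|T|}\sum_{k\in T}\dim\spn\{\bm g_i:i\in N_k\}$. In particular $H\le\mu$.
\end{lemma}

\section{Networks below the Coding Width}\label{sec:below}

In this section the first-layer mask and the targets are arbitrary. The proofs are in Appendix \ref{app:below}.

\subsection{Real Analytic Activations}

\begin{thm}\label{thm:analytic}
Let $\sigma$ be real analytic and let Assumption \ref{ass:span} hold. If $n<\mu$ or $n\le H$, then every point is joined to a point of zero loss by a non-increasing path. Hence there are no spurious valleys.
\end{thm}

For a dense final layer $H=p$, and we recover the condition $p\ge n$ of \cite[Theorem 4]{lin}. The idea is that a neuron whose feature is essential for no output can be moved at no cost. We move such neurons into general position for as long as this helps. If the process stops while the features of some output still fail to span $\R^n$, then some of the features form a code of length $n$.

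\subsection{Continuous Activations}

ReLU features cannot always be put in general position, since they may lie in finitely many hyperplanes. A free neuron may then be able to help only one output at a time. An additive margin makes up for this.

\begin{thm}\label{thm:continuous}
Let $\sigma$ be continuous and let Assumption \ref{ass:span} hold. If $n\le\mu-m^2$, then every point is joined to a point of zero loss by a non-increasing path. Hence there are no spurious valleys.
\end{thm}

The proof rests on an exchange. Given one free neuron at each output of a set $R\ne[m]$, we can spend them all to free one neuron at some output outside $R$. We do not control which output this is. Still, a recursion that keeps at most $m^2$ neurons in reserve ends with a free neuron at every output.

\section{Networks above the Coding Width}\label{sec:above}

We now show that every code gives rise to a spurious valley.

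\begin{thm}\label{thm:valley}
Fix any final-layer mask. In each of the following cases, there are inputs satisfying Assumption \ref{ass:span} and targets for which $L$ has a spurious valley.
\begin{enumerate}
\item[1)] $\sigma$ is real analytic and not a polynomial, each hidden neuron reads one input coordinate of its own, and $n\ge\mu+4\min\{m,\mu\}+6$. Each row of $X$ can be taken to have distinct positive entries.
\item[2)] $\sigma$ is ReLU, each hidden neuron reads one input coordinate of its own and a bias, and $n\ge\mu+3m+3$. The valley has non-empty interior.
\end{enumerate}
\end{thm}

We write a shortest code into the features on $\mu$ samples. This forces the weight from each neuron to its owner to be positive. A few more samples per output then measure a sum of non-negative terms, one for each neuron that it owns, and so hold all these neurons in place at once. In the analytic case the extra samples come from the following lemma, proved in Appendix \ref{app:above}.

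\begin{lemma}\label{lem:gadget}
Let $\sigma$ be real analytic and not a polynomial, and let $I$ be an open interval. There are $\bm c\in\R^4$ and a continuous curve $\bm z(t)\in I^4$, defined for small $|t|$, such that $\bm z(0)$ has distinct entries and, for each $t$,
\[
\langle\bm c,\sigma(w\bm z(t))\rangle=t(w-1)^2+O(|w-1|^3)\qquad(w\to1).
\]
\end{lemma}

We now prove Theorem \ref{thm:valley}.

\begin{proof}
Fix a code $(T,(\bm g_i))$ of length $\mu$ and an output $k^*\in T$. Let $P_k$ be the set of neurons owned by $k$, which is empty for $k\notin T$. For $i\in N(T)$ choose $\bm a_i\in\R^\mu$ with
\begin{equation}\label{eq:dual}
\langle\bm a_i,\bm g_j\rangle=\mathbb I[j=i]\qquad(j\in N_{k(i)}).
\end{equation}
We write $\bm x_i\in\R^n$ for the row of $X$ that belongs to neuron $i$.

\medskip\noindent\textbf{The targets.}
In both cases we will specify vectors $\bar{\bm y}_k$ and a unit vector $\bm\rho$, and put $\bm y_k=\bar{\bm y}_k+\mathbb I[k=k^*]\lambda\bm\rho$. With $\bm r_k=\sum_{i\in N_k}u_{ki}\bm f_i-\bar{\bm y}_k$, the loss is
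\begin{equation}\label{eq:split}
L=\frac{\lambda^2}2+\frac12\sum_k\|\bm r_k\|^2-\lambda\langle\bm\rho,\bm r_{k^*}\rangle.
\end{equation}
By Assumption \ref{ass:span}, a neuron $j\in N_{k^*}$ can be given a feature that makes a non-zero cosine $\chi$ with $\bm\rho$. Let $u_{k^*j}\bm f_j$ be the projection of $\lambda\bm\rho$ on this feature, and set the other entries of $U$ to zero. This point has loss $(1-\chi^2)\lambda^2/2+O(\lambda)$ as $\lambda\to\infty$. So we can fix $\lambda>0$ with $\inf L<\lambda^2/2$.

It now suffices to find a non-empty set $\mathcal V$ that is open and closed in a sublevel set and on which $L\ge\lambda^2/2$. Every component of such a set is a spurious valley.

\medskip\noindent\textbf{Case 1.}
Let $s=\min\{m,\mu\}$. There are $\bm h_i,\bm b_k\in\R^s$ with
\begin{equation}\label{eq:second}
\langle\bm b_k,\bm h_i\rangle=\mathbb I[i\in P_k]\qquad(k\in T,\ i\in N_k).
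\end{equation}
Indeed, if $s=m$ take $\bm h_i=\bm e_{k(i)}$ and $\bm b_k=\bm e_k$. Otherwise take $\bm h_i=\bm g_i$ and $\bm b_k=\sum_{i\in P_k}\bm a_i$.

Split the samples into a block $A$ of size $\mu$, blocks $G_1,\dots,G_s$ of size four, and a block $B$ of size at least six. Assign to the blocks disjoint open intervals in $(0,\infty)$ on which $\sigma$ and $\sigma'$ do not vanish. Apply Lemma \ref{lem:gadget} in the interval of $G_l$ to get $\bm c^l$ and $\bm z^l(\cdot)$. Choose $\bm x^0\in\R^n$ with distinct entries, each in the interval of its block, and with $\bm x^0|_{G_l}=\bm z^l(0)$. Put $\bm f^0=\sigma(\bm x^0)$.

For $i\notin N(T)$ let $\bm x_i=\bm x^0$. For $i\in N(T)$ and a small $\varepsilon>0$, define $\bm x_i$ near $\bm x^0$ by
\[
\sigma(\bm x_i|_A)=\bm f^0|_A+\varepsilon\bm g_i,\qquad
\bm x_i|_{G_l}=\bm z^l\big(\varepsilon(\bm h_i)_l\big),\qquad
\bm x_i|_B=\bm x^0|_B.
\]
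We fix $\varepsilon$ so small that every $\bm x_i$ has distinct positive entries. Then $\bm f_i(w)=\sigma(w\bm x_i)$ satisfies Assumption \ref{ass:span} by Lemma \ref{lem:span}.

Fix a sample $\nu\in B$ and define linear functionals on $\R^n$ by
\[
\phi_i(\bm v)=\frac1\varepsilon\Big\langle\bm a_i,\ \bm v|_A-\frac{v_\nu}{f^0_\nu}\,\bm f^0|_A\Big\rangle,\qquad
\psi_k(\bm v)=\frac1\varepsilon\sum_{l=1}^s(\bm b_k)_l\,\langle\bm c^l,\bm v|_{G_l}\rangle.
\]
As $|B|\ge6$, some unit vector $\bm\rho$ supported on $B$ is orthogonal to the derivatives of orders $0,\dots,4$ of $w\mapsto\sigma(w\bm x^0)$ at $w=1$. By Eqs.~\eqref{eq:dual} and \eqref{eq:second}, for $k\in T$, $i\in P_k$ and $j\in N_k$,
\begin{equation}\label{eq:three}
\begin{aligned}
\phi_i(\bm f_j(1))&=\mathbb I[j=i],\\
\psi_k(\bm f_j(1+\delta))&=\mathbb I[j\in P_k]\,\delta^2+O(|\delta|^3),\\
\langle\bm\rho,\bm f_j(1+\delta)\rangle&=O(|\delta|^5).
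\end{aligned}
\end{equation}
Let $\bar{\bm y}_k=\sum_{i\in P_k}\bm f_i(1)$ and
\[
\mathcal V=\{(U,W):\ w_i=1\text{ for all }i\in N(T),\ \ \bm r_k=\bm 0\text{ for all }k\in[m]\}.
\]
This set is closed, it contains the point $w_i=1$, $u_{ki}=\mathbb I[i\in P_k]$, and $L=\lambda^2/2$ on it.

Take any point of $\mathcal V$. Applying $\phi_i$ to $\bm r_{k(i)}=\bm 0$ shows that $u_{k(i),i}=1$ there for all $i\in N(T)$. Write $\bm\delta=(w_i-1)_{i\in N(T)}$. In a small neighborhood of the point, Eq.~\eqref{eq:three} gives
\[
\sum_{k\in T}\psi_k(\bm r_k)=\sum_{i\in N(T)}u_{k(i),i}\,\delta_i^2+O(\|\bm\delta\|^3)\ge\frac12\|\bm\delta\|^2,
\qquad \langle\bm\rho,\bm r_{k^*}\rangle=O(\|\bm\delta\|^5).
\]
The first estimate implies $\sum_k\|\bm r_k\|^2\ge c\|\bm\delta\|^4$ for some $c>0$. By the second and Eq.~\eqref{eq:split}, we have $L\ge\lambda^2/2+\frac14\sum_k\|\bm r_k\|^2$ in a smaller neighborhood. There, $L\le\lambda^2/2$ forces all $\bm r_k=\bm 0$ and then $\bm\delta=\bm 0$. Thus $\mathcal V$ is open in $\{L\le\lambda^2/2\}$, as required.

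\medskip\noindent\textbf{Case 2.}
Now $\bm f_i=\sigma(w_i\bm x_i+\beta_i\bm 1)$. Split the samples into a block $A$ of size $\mu$, two samples $\nu_1,\nu_2$, blocks $G_1,\dots,G_m$ of size three, and a non-empty block $B$. Let $\bm x^0=(7,8,\dots,\mu+6)$, and take $\varepsilon>0$ with $\varepsilon\|\bm g_i\|_\infty<1/2$ for all $i$. For $i\in N(T)$ put
\[
\bm x_i|_A=\bm x^0+\varepsilon\bm g_i,\qquad (\bm x_i)_{\nu_1}=1,\qquad (\bm x_i)_{\nu_2}=2,\qquad \bm x_i|_{G_{k(i)}}=(0,3,6),
\]
and fill the other entries of $\bm x_i$ with distinct numbers below $-1$. For $i\notin N(T)$ take any $\bm x_i$ with distinct entries. Assumption \ref{ass:span} holds by Lemma \ref{lem:span}. Let $\bm\rho$ be the basis vector of a sample in $B$, and let
\[
\phi_i(\bm v)=\frac1\varepsilon\big\langle\bm a_i,\ \bm v|_A-v_{\nu_1}(2\cdot\bm 1-\bm x^0)-v_{\nu_2}(\bm x^0-\bm 1)\big\rangle,\qquad
\psi_k(\bm v)=\langle(2,-2,1),\bm v|_{G_k}\rangle.
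\]
Consider the closed set $\mathcal K=\{(U,W):|\beta_j|\le w_j\text{ for all }j\in N(T)\}$. On $\mathcal K$, a neuron $j\in N(T)$ is affine on the entries of $\bm x_j$ that are at least $1$, and zero on those below $-1$. Therefore
\[
\phi_i(\bm f_j)=w_j\langle\bm a_i,\bm g_j\rangle,\qquad
\psi_k(\bm f_j)=\mathbb I[j\in P_k]\big(2\sigma(\beta_j)-\beta_j\big)=\mathbb I[j\in P_k]\,|\beta_j|,\qquad
\langle\bm\rho,\bm f_j\rangle=0.
\]
With $\bar{\bm y}_k=\sum_{i\in P_k}\sigma(\bm x_i)$, it follows that on $\mathcal K$
\[
L=\frac{\lambda^2}2+\frac12\sum_k\|\bm r_k\|^2,\qquad
\phi_i(\bm r_{k(i)})=u_{k(i),i}\,w_i-1,\qquad
\psi_k(\bm r_k)=\sum_{i\in P_k}u_{ki}|\beta_i|.
\]
Choose $\eta>0$ so that $\frac12\sum_k\|\bm r_k\|^2\le\eta$ implies $|\phi_i(\bm r_{k(i)})|\le1/2$ and $|\psi_k(\bm r_k)|\le1/4$ for all $i$ and $k$. Let $\mathcal V=\mathcal K\cap\{L\le\lambda^2/2+\eta\}$.

On $\mathcal V$ we have $u_{k(i),i}\,w_i\ge1/2$ for all $i\in N(T)$, so both factors are positive. The terms of $\psi_k(\bm r_k)$ are then non-negative, which gives $u_{k(i),i}|\beta_i|\le1/4$ and $|\beta_i|\le w_i/2$. Hence $\mathcal V$ lies in the interior of $\mathcal K$, and it is open and closed in $\{L\le\lambda^2/2+\eta\}$. Also $L\ge\lambda^2/2$ on $\mathcal V$. Finally, $\mathcal V$ contains a ball around the point $w_i=1$, $\beta_i=0$, $u_{ki}=\mathbb I[i\in P_k]$, so one of its components has non-empty interior.
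\end{proof}

\begin{remark}
The valleys of Case 1 consist of spurious local minima and have empty interior. This is unavoidable when all fan-ins are at least $n$, under the hypotheses of \cite[Theorem 5]{lin}. The valleys of Case 2 are surrounded by a barrier of positive height. They remain spurious if valleys are defined by strict sublevel sets, as in \cite{nguyen18,nguyen19}.
\end{remark}

\subsection{Extension}

The obstruction does not depend on a sparse first layer or on special inputs. Call a set $G$ of neurons a \textit{group} if for each $i\in G$ there is an output $k$ with $N_k\cap G=\{i\}$. If $N([m])$ is partitioned into $r$ groups, then giving the vector $\bm e_l$ to all neurons of the $l$-th group defines a code with $T=[m]$. Thus
\begin{equation}\label{eq:groups}
\mu\le r.
\end{equation}

\begin{thm}\label{thm:dense}
Let $\sigma$ be ReLU and let the first layer be dense. Suppose that $d_x\ge2$, that $X$ has a row $\bm 1^\top$, and that any $d_x$ columns of $X$ are linearly independent. If $N([m])$ can be partitioned into $r$ groups and $n>rd_x$, then for some targets $L$ has a spurious valley with non-empty interior.
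\end{thm}

The proof is in Appendix \ref{app:above}.

\section{Worst-case and Random Masks}\label{sec:masks}

We now compute $\mu$ in two cases, by matching Lemma \ref{lem:harmonic} with Eq.~\eqref{eq:groups}. For a non-empty $A\subseteq[m]$, an \textit{$A$-group} is a set of neurons $\{i_k:k\in A\}$ in which $i_k$ is connected to all outputs except those of $A\setminus\{k\}$. It is a group, because output $k\in A$ is connected only to its member $i_k$. It contributes exactly $1$ to $H([m])$. The proofs for this section are in Appendix \ref{app:masks}.

\subsection{Connections per Output}

Define
\begin{equation}\label{eq:gamma}
\gamma_m=\frac1m\Big\lfloor\frac{(m+1)^2}4\Big\rfloor,\qquad\text{so that}\quad\gamma_1=\gamma_2=1,\quad\gamma_3=\frac43,\quad\gamma_{10}=3.
\end{equation}

\begin{thm}\label{thm:fanin}
1) If all fan-ins are at least $\Delta$, then $\mu\ge H\ge\Delta/\gamma_m$. Under Assumption \ref{ass:span}, there are thus no spurious valleys if $\sigma$ is real analytic and $\Delta\ge\gamma_mn$, or if $\sigma$ is continuous and $\Delta\ge\gamma_m(n+m^2)$.

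2) For every integer $b\ge1$, some mask has $\mu=mb$ and all fan-ins equal to $\gamma_m\mu$. Consequently, let $n\ge5m+6$, and let $\sigma$ be ReLU or a non-polynomial real analytic function. Then some network with all fan-ins at least $\gamma_m(n-5m-5)$ satisfies Assumption \ref{ass:span} and has a spurious valley.
\end{thm}

\begin{remark}
Take $m=3$ and $b=18$. The mask in part 2) has $108$ hidden neurons, fan-in $72$ and $\mu=54$. By Theorem \ref{thm:valley}, a Tanh network with this mask has a spurious valley on $n=72$ samples. It meets all hypotheses of \cite[Theorem 5]{lin}, so the restriction to valleys with non-empty interior cannot be removed from that theorem.
\end{remark}

The masks in part 2) consist of $mb$ groups. Hence Theorem \ref{thm:dense} gives ReLU valleys with fan-in $(1-o(1))\gamma_mn/d_x$ on all inputs in general position, for fixed $m$ and $d_x$. For large $n$ this exceeds $n$ whenever $\gamma_m>d_x$.

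\subsection{Random Pruning}

Suppose that each of the $mp$ final-layer connections is kept independently with probability $q\in(0,1)$. Define
\begin{equation}\label{eq:kappa}
\kappa_m=\frac{1-q^{m+1}-(1-q)^{m+1}}{(m+1)(1-q)}.
\end{equation}

\begin{thm}\label{thm:random}
Fix $m$, $q$ and $\epsilon>0$, and let $p\to\infty$. Then $\mu/p$ and $H([m])/p$ both tend to $\kappa_m$ in probability. Hence the mask has the following properties with probability tending to one.
\begin{enumerate}
\item[1)] If $p\ge(1+\epsilon)n/\kappa_m$, then there are no spurious valleys for any continuous activation, first layer and data that satisfy Assumption \ref{ass:span}.
\item[2)] If $p\le(1-\epsilon)n/\kappa_m$, then for ReLU and for every non-polynomial real analytic activation, some first layer and data satisfy Assumption \ref{ass:span} and give a spurious valley.
\end{enumerate}
\end{thm}

\subsection{Consequences for Pruning}

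Lin, Sun and Zhang \cite{lin} advise pruning the final layer lightly. Our results say how much width it takes to keep their guarantee. With ten outputs, removing a random tenth of the final layer raises the critical width from $n$ to about $1.60n$, although width $1.12n$ already leaves each output $n$ connections. Removing half raises it to about $5.5n$, against $2n$. The first connection that a neuron loses is the most costly one. In a mask made of $A$-groups with $|A|=2$, every neuron has lost just one connection, and yet $\mu\le p/2$. These figures describe the worst case over the data, and they do not say how often training reaches a valley.

\section{Conclusion}\label{sec:conclusion}

We have shown that the effective width of a sparse final layer is an index coding length. For every mask, it locates the sample size at which spurious valleys become possible within $O(m)$ for non-polynomial analytic activations, and within $O(m^2)$ for ReLU. For these analytic activations it also does so within an absolute constant factor, however large $m$ is. This gives sharp thresholds for the fan-in and for random pruning. We have not determined the best additive terms. The threshold for typical high-dimensional inputs and the extension to deep networks also remain open.

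\appendix

\section{Missing Proofs for Section \ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:span}}
\begin{proof}
Let $\bm x$ be the given vector of the row space.

1) Suppose that $\sum_\nu c_\nu\sigma(wx_\nu)=0$ for all $w$, with $\bm c\ne\bm 0$. Infinitely many Taylor coefficients of $\sigma$ at $0$ are non-zero, so $\sum_\nu c_\nu x_\nu^l=0$ for infinitely many $l$. But for large $l$, the term with the largest $|x_\nu|$ among those with $c_\nu\ne0$ dominates the sum. This is a contradiction.

2) Order the samples so that $x_1<\dots<x_n$. Choose $\tau_1<x_1$, and $\tau_\nu\in(x_{\nu-1},x_\nu)$ for $\nu\ge2$. The features $\sigma(\bm x-\tau_\nu\bm 1)$ form a triangular matrix with positive diagonal.
\end{proof}

\subsection{Proof of Lemma \ref{lem:harmonic}}
\begin{proof}
Order $T$ uniformly at random. Call $i\in N(T)$ \textit{good} if its owner precedes all $c_i(T)$ outputs of $T$ that are not connected to $i$. This has probability $1/(1+c_i(T))$, so the expected number of good neurons is $H(T)$.

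The vectors of the good neurons are linearly independent. Otherwise, let $S$ be the support of a non-trivial relation among them, and let $i\in S$ have the earliest owner. If some $j\in S$ were outside $N_{k(i)}$, then $k(j)$ would precede $k(i)$, because $j$ is good. So $S\subseteq N_{k(i)}$, which contradicts that $i$ is essential for $k(i)$.

Every good neuron is connected to the first output $k_1$ of the order. Hence there are at most $\dim\spn\{\bm g_i:i\in N_{k_1}\}$ good neurons. Since $k_1$ is uniform on $T$, taking expectations proves the inequality. For a code of length $\mu$, its right side is at most $\mu$.
\end{proof}

\section{Missing Proofs for Section \ref{sec:below}}\label{app:below}

For first-layer weights $W$, put $V_k=\spn\{\bm f_i:i\in N_k\}$. Call output $k$ \textit{full} if $V_k=\R^n$. Call a set $D$ of neurons \textit{idle} if the features of $N_k\setminus D$ span $V_k$ for every $k$. Subsets of an idle set are idle. A single neuron is idle exactly when it is essential for no output with respect to the features. A \textit{move} replaces the weight vector of one idle neuron by an arbitrary vector. A move can only enlarge each $V_k$.

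\begin{lemma}[Adapted from \cite{venturi}]\label{lem:moves}
Suppose that finitely many moves lead from $W$ to weights for which all outputs are full. Then for every $U$, a non-increasing path joins $(U,W)$ to a point of zero loss.
\end{lemma}
\begin{proof}
Let $j$ be idle. Each output $k$ can produce its present prediction from the features of $N_k\setminus\{j\}$. So some $U'$ that respects the mask gives the same predictions as $U$ and has no weight on $j$. Go from $U$ to $U'$ along a segment, and then change $\bm w_j$ along a segment. The predictions stay constant, so every move can be made at constant loss. When all outputs are full, some $U^*$ gives zero loss. Along the segment to $U^*$, the loss is $(1-t)^2$ times its initial value.
\end{proof}

Both proofs below start in the same way. From the given $W$, pass by moves to weights that maximize $\sum_k\dim V_k$ among all weights reachable by moves. From then on:
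\begin{itemize}
\item[(a)] no sequence of moves changes any $V_k$;
\item[(b)] after any sequence of moves, an output connected to an idle neuron is full.
\end{itemize}
Fact (a) follows from maximality. If (b) failed, Assumption \ref{ass:span} would let us move the idle neuron out of the proper subspace $V_k$, contrary to (a). By Lemma \ref{lem:moves}, it remains to show that all outputs are full.

\subsection{Proof of Theorem \ref{thm:analytic}}
\begin{proof}
By further moves, minimize the number of pairs $(i,k)$ such that $i$ is essential for $k$. Suppose that some output is not full. Let $T$ consist of the outputs that are not full or have an essential neuron. We claim that $T$ and the features $(\bm f_i)_{i\in N(T)}$ form a code.

If not, some $j\in N(T)$ is essential for no output of $T$. The other outputs have no essential neurons, so $j$ is idle. By (b), all outputs connected to $j$ are full. One of them lies in $T$, and therefore has an essential neuron.

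The subsets of $\{\bm f_i:i\ne j\}$ span finitely many proper subspaces of $\R^n$. Choose a non-zero vector $\bm v_l$ orthogonal to each of them. The functions $\bm w\mapsto\langle\bm v_l,\bm f_j(\bm w)\rangle$ are real analytic, and none is identically zero by Assumption \ref{ass:span}. So their product is not identically zero, and we can move $j$ so that $\bm f_j$ avoids all these subspaces.

Let $k$ be connected to $j$. The features of $N_k\setminus\{j\}$ span $\R^n$, so $j$ is still not essential for $k$. For any other $i\in N_k$, the features of $N_k\setminus\{i,j\}$ span a space of dimension at least $n-1$. Together with the new $\bm f_j$ they span $\R^n$, so $i$ is not essential for $k$ either. The outputs not connected to $j$ are unaffected. The number of essential pairs has thus decreased, and this contradiction proves the claim.

The code has length $n$, so $\mu\le n$. Since $T$ contains an output that is not full, Lemma \ref{lem:harmonic} gives $H\le H(T)<n$. Both alternatives in the hypothesis fail, a contradiction.
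\end{proof}

\subsection{Proof of Theorem \ref{thm:continuous}}
\begin{proof}
A \textit{reserve} for a set $R$ of outputs is a set $\{j_k:k\in R\}$ of $|R|$ distinct neurons with $j_k\in N_k$. We prove the following by induction on $t$.

\medskip\noindent\textbf{Claim.} \textit{Let $0\le t\le m$, and let $D$ be idle with $|D|+t^2\le m^2$. After a sequence of moves, some set of $t$ outputs has a reserve $Q$ that is disjoint from $D$ and for which $D\cup Q$ is idle.}
\medskip

For $t=m$ and $D=\emptyset$, the claim gives every output an idle neuron. All outputs are then full by (b), which proves the theorem.

The case $t=0$ is trivial. Assume the claim for some $t<m$, and let $D$ be idle with $|D|+(t+1)^2\le m^2$. Apply the claim to $D$, to get a set $R$ of $t$ outputs with reserve $Q$. Since $|D\cup Q|+t^2\le m^2$, we can apply it again to $D\cup Q$, to get a set $R'$ of $t$ outputs with reserve $Q'=\{j'_k:k\in R'\}$. Now the disjoint union $E=D\cup Q\cup Q'$ is idle, and $|E|=|D|+2t<m^2$.

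\medskip\noindent\textbf{Case 1: $R'\ne R$.}
Pick $k\in R'\setminus R$. Then $Q\cup\{j'_k\}$ is a reserve for $R\cup\{k\}$ with the required properties.

\medskip\noindent\textbf{Case 2: $R'=R$.}
Let $T=[m]\setminus R$, which is non-empty. In $\R^n\oplus\R^E$ define $\bm g_i=(\bm f_i,\bm 0)$ for $i\notin E$, and $\bm g_i=(\bm 0,\bm e_i)$ for $i\in E$. As $n+|E|<\mu$, these vectors do not form a code on $T$. So some $j\in N(T)$ is essential for no output of $T$ with respect to $(\bm g_i)$. A neuron of $E$ is essential for every output connected to it, hence $j\notin E$. Put
\[
S_k=\spn\{\bm f_i:i\in N_k\setminus(E\cup\{j\})\}.
\]
If $k\in T$ and $j\in N_k$, then $\bm f_j\in S_k$ by the choice of $j$. Since $E$ is idle, it follows that $S_k=V_k$ for all $k\in T$.

If $k\in R$, then $V_k=\R^n$ by (b), and $S_k$ has codimension at most one. For each $k\in R$ with $S_k\ne\R^n$, move $j'_k$ so that its feature lies outside $S_k$. Assumption \ref{ass:span} provides such a feature. These moves are allowed one after another, because neither the features outside $E$ nor, by (a), the spaces $V_k$ change, so that $E$ stays idle.

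After these moves, the features of $N_k\setminus(D\cup Q\cup\{j\})$ span $V_k$ for every $k$. For $k\in T$ their span contains $S_k$, and for $k\in R$ it contains $S_k$ and the feature of $j'_k$. Thus $D\cup Q\cup\{j\}$ is idle. As $j$ is connected to some $k\in T$, the set $Q\cup\{j\}$ is a reserve for $R\cup\{k\}$. This completes the induction.
\end{proof}

\section{Missing Proofs for Section \ref{sec:above}}\label{app:above}

\subsection{Proof of Lemma \ref{lem:gadget}}
\begin{proof}
Let $J(z)=(\sigma(z),z\sigma'(z),z^2\sigma''(z))$. It lists the derivatives of orders $0,1,2$ of $w\mapsto\sigma(wz)$ at $w=1$. Suppose that $\langle\bm\alpha,J\rangle$ is constant on $I$ for some $\bm\alpha\ne\bm 0$. Then it is constant on $\R$, and the Taylor coefficients $\sigma_l$ of $\sigma$ at $0$ satisfy
\[
\big(\alpha_0+\alpha_1l+\alpha_2l(l-1)\big)\sigma_l=0\qquad(l\ge1).
\]
The first factor has at most two roots, so $\sigma$ would be a polynomial. Therefore each of $J(I)$ and $J'(I)$ spans $\R^3$.

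It follows that $\det(J(z_1),J(z_2),J(z_3))$ and $\det(J'(z_1),J'(z_2),J'(z_3))$ are non-zero analytic functions on $I^3$. So we can choose $\bm z^0\in I^4$ such that any three of the $J(z^0_l)$ are independent, and $J'(z^0_1),J'(z^0_2),J'(z^0_3)$ are independent. The entries of $\bm z^0$ are then distinct, and there is a relation $\sum_{l=1}^4c_lJ(z^0_l)=\bm 0$ with all $c_l\ne0$.

Keep $z_4=z_4^0$ fixed. The map $(z_1,z_2,z_3)\mapsto\sum_lc_lJ(z_l)$ has an invertible derivative at $(z^0_1,z^0_2,z^0_3)$. The inverse function theorem gives a continuous curve with $\bm z(0)=\bm z^0$ and $\sum_lc_lJ(z_l(t))=(0,0,2t)$. Taylor's formula at $w=1$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dense}}
\begin{proof}
The columns of $X$ are distinct, so its row space contains a vector with distinct entries. In particular Assumption \ref{ass:span} holds. Sort the samples by these entries, and cut them into consecutive blocks $B_0,B_1,\dots,B_r$, with $B_0$ non-empty and $|B_l|=d_x$ for $l\ge1$.

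For $l\in[r]$, let $K_l$ be the closed convex cone of all $\bm w\in\R^{d_x}$ for which $X^\top\bm w$ is non-positive on $B_0\cup\dots\cup B_{l-1}$ and non-negative on the other samples. Thanks to the bias, $K_l$ has an interior point $\bm w^*_l$. Since $X$ has rank $d_x$, we have $K_l\cap(-K_l)=\{\bm 0\}$. For $\bm w\in K_l$ the feature equals $E_l\bm w$, where $E_l$ is $X^\top$ with the rows of $B_0\cup\dots\cup B_{l-1}$ set to zero. On the rows $B_1,\dots,B_r$, the matrix $(E_1,\dots,E_r)$ is block triangular with invertible diagonal blocks. Hence there are matrices $\Phi_l$ with $\Phi_lE_{l'}=\mathbb I[l=l']\,I_{d_x}$.

For $i\in N([m])$, let $l(i)$ be the index of its group. Let $k(i)$ be an output connected to $i$ and to no other neuron of that group. Put
\[
\bar{\bm y}_k=\sum_{i:\,k(i)=k}E_{l(i)}\bm w^*_{l(i)},
\]
and let $\bm\rho$ be the basis vector of a sample in $B_0$. Define the targets, $\bm r_k$ and $\lambda$ as in the proof of Theorem \ref{thm:valley}, so that $\inf L<\lambda^2/2$. On the closed set $\mathcal K=\{(U,W):\bm w_i\in K_{l(i)}\text{ for all }i\in N([m])\}$,
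\[
L=\frac{\lambda^2}2+\frac12\sum_k\|\bm r_k\|^2,\qquad
\Phi_{l(i)}\bm r_{k(i)}=u_{k(i),i}\,\bm w_i-\bm w^*_{l(i)}.
\]
Let $\mathcal V=\mathcal K\cap\{L\le\lambda^2/2+\eta\}$. If $\eta>0$ is small, then on $\mathcal V$ each $u_{k(i),i}\,\bm w_i$ is a non-zero interior point of $K_{l(i)}$. Since $\bm w_i\in K_{l(i)}$ and the cone contains no line, $u_{k(i),i}>0$. So $\bm w_i$ is an interior point too.

Hence $\mathcal V$ is open and closed in $\{L\le\lambda^2/2+\eta\}$, and $L\ge\lambda^2/2$ on it. It contains a ball around the point $\bm w_i=\bm w^*_{l(i)}$, $u_{ki}=\mathbb I[k=k(i)]$. The component of this ball is the required valley.
\end{proof}

\section{Missing Proofs for Section \ref{sec:masks}}\label{app:masks}

\subsection{Proof of Theorem \ref{thm:fanin}}
\begin{proof}
1) We have $(t+2)/4\le\gamma_t\le(t+3)/4$, so $\gamma_t$ is non-decreasing in $t$. Let $|T|=t$. A neuron with $l\ge1$ connections to $T$ contributes
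\[
\frac1{t+1-l}=\frac l{l(t+1-l)}\ge\frac l{t\gamma_t}
\]
to $H(T)$. There are at least $t\Delta$ connections to $T$, so $H(T)\ge\Delta/\gamma_t\ge\Delta/\gamma_m$. Now apply Lemma \ref{lem:harmonic} and Theorems \ref{thm:analytic} and \ref{thm:continuous}.

2) Let $a=\lceil m/2\rceil$. For each of the $m$ cyclic shifts $A$ of $\{1,\dots,a\}$ in $[m]$, take $b$ disjoint $A$-groups. An output lies in $a$ of the shifts. It has one connection to an $A$-group if it lies in $A$, and $a$ connections otherwise. Its fan-in is therefore
\[
b\big(a+(m-a)a\big)=b\lfloor(m+1)^2/4\rfloor=\gamma_mmb.
\]
Eq.~\eqref{eq:groups} gives $\mu\le mb$, and part 1) gives $\mu\ge mb$. For the last statement take $b=\lfloor(n-4m-6)/m\rfloor\ge1$. Then $n\ge\mu+4m+6$, so Theorem \ref{thm:valley} applies, and $mb\ge n-5m-5$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}
\begin{proof}
All limits are in probability. With probability tending to one, every $N_k$ is non-empty.

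We first bound $\mu$ from below. For $|T|=t$, the law of large numbers and the identity $\binom tc/(c+1)=\binom{t+1}{c+1}/(t+1)$ give
\[
\frac{H(T)}p\ \to\ \sum_{c=0}^{t-1}\binom tc\frac{(1-q)^cq^{t-c}}{c+1}=\kappa_t.
\]
For $t\ge2$ we claim that $\sum_{k\in T}H(T\setminus\{k\})\ge tH(T)$. Consider a neuron $i\in N(T)$ with $c=c_i(T)$. It contributes $t/(c+1)$ to the right side. To the left side it contributes $t$ if $c=0$, then $1+(t-c)/(c+1)=(t+1)/(c+1)$ if $0<c<t-1$, and $1$ if $c=t-1$. This proves the claim. Passing to the limit gives $\kappa_{t-1}\ge\kappa_t$. Hence $H/p\to\kappa_m$, and $\mu\ge(\kappa_m-o(1))p$ by Lemma \ref{lem:harmonic}.

For the upper bound, let $D\subsetneq[m]$. The number of neurons disconnected from exactly the outputs of $D$ is $\big((1-q)^{|D|}q^{m-|D|}+o(1)\big)p$. Distribute them as evenly as possible among the $m-|D|$ sets $A=D\cup\{k\}$ with $k\notin D$. For each $k\in A$, a set $A$ of size $a$ then receives
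\[
\Big(\frac{(1-q)^{a-1}q^{m-a+1}}{m-a+1}+o(1)\Big)p
\]
neurons that are disconnected from exactly $A\setminus\{k\}$. The leading term does not depend on $k$. So all but $o(p)$ neurons of $N([m])$ can be assembled into $A$-groups. There are at most $H([m])$ of these groups, since each contributes $1$ to $H([m])$. Each remaining neuron of $N([m])$ is a group by itself. By Eq.~\eqref{eq:groups},
\[
\mu\le H([m])+o(p)=(\kappa_m+o(1))p.
\]
Statements 1) and 2) now follow from Theorems \ref{thm:continuous} and \ref{thm:valley}.
\end{proof}

\end{document}
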